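# The Price of an Unlisted Attacker: Stackelberg Security Games with Incomplete and Noisy Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated Stackelberg security game with $n$ targets and at most $k$ attacker types, a defender who sees only the attacked target can learn from reports that list the types. Ahmad et al. (2026) show that a complete report every $B$ rounds suffices, with a delay cost of $\Theta(kB)$, and leave incomplete and noisy reports open. We show that their guarantee extends to neither.

Suppose that $m$ of the $T$ attacks come from types missing from the list. In any regret bound of the form $\mathrm{poly}(n,k)\,T^{\gamma}+\psi(k)\,m$ with $\gamma<1$, the price $\psi(k)$ must be at least $\sqrt k/\mathrm{polylog}\,k$. A simple algorithm attains $\tilde O(kT^{2/3})+O(\sqrt k\,m)$, so this is tight up to logarithmic factors. In particular, if a type is listed only after its $B$-th attack, the delay cost rises to $\tilde\Theta(k^{3/2}B)$ for $B\ge2$ polynomial in $k$. If the list is complete but its payoffs carry an arbitrarily small adversarial error, no bound $\mathrm{poly}(n,k)\,T^\gamma$ is possible, even against a worst-case benchmark.

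These lower bounds use resources that cannot stay idle. For guards that may idle, we prove the same bound on $\psi$ for every $\gamma<2/3$.

## 1 Introduction

A Stackelberg security game (SSG) models a defender who randomizes its guards over $n$ targets and an attacker who studies the deployment before striking [15]. When the game is repeated, the defender would like to earn almost as much as the best fixed deployment in hindsight. Balcan et al. [4] showed that it can do so while seeing only the attacked targets, provided that it has a list of all attacker types and their payoffs.

Ahmad, Ishita, Singh and Nath [1] studied how such a list can be acquired during play. Without one, regret can be linear. If every $B$ rounds a report names all types that have attacked so far, they obtain regret
$$\tilde O(nk^{4/3}T^{2/3})+2kB,$$
where $k$ bounds the number of types. They also show that the order of the second term is optimal. That term has a simple reading: at most $kB$ attacks come from types that are not yet listed, and each costs at most $2$.

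Real reports are less tidy. A poaching group may be identified only after several incidents, a minor group may never be identified, and payoffs are estimates. Ahmad et al. end by raising incomplete and noisy reports as an open direction. Since one round is worth at most $2$, one might expect their accounting to survive. We therefore ask:

> *How much regret can an attack cause when the attacker is not on the defender's list?*

### 1.1 Our contributions

The answer is about $\sqrt k$. An unlisted attacker also distorts what the defender infers about the listed ones. A fraction of about $1/\sqrt k$ of the attacks is enough to hide the best deployment.

- *Incomplete lists: an upper bound* (Section 3). With $m$ unlisted attacks, regret $\tilde O(kT^{2/3})+O(\sqrt k\,m)$ is achievable without knowing $k$ or $m$ (Theorem 1). This adapts standard linear-bandit tools.

- *Incomplete lists: a matching lower bound* (Section 4). Our main result, Theorem 2, gives for every constant $c$ a game with at most $k^{1/c}$ targets in which every algorithm has regret
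$$\tilde\Omega\bigl(\min\{T,\ k^c\sqrt T,\ \sqrt k\,m\}\bigr).$$
So no learning term $\mathrm{poly}(n,k)T^\gamma$ with $\gamma<1$ permits a price below $\tilde\Omega(\sqrt k)$. Only polylogarithmically many types are unlisted, coverage deters every attacker, and all payoffs are multiples of $1/4$. At the cost of a factor $k^\delta$, $O(\log k)$ targets suffice. The resources in this game cannot idle. Theorem 3 treats single-target guards that can, for $\gamma<2/3$.

- *Threshold revelation and noisy payoffs* (Section 5). Listing a type after $B$ *attacks* also leaves at most $kB$ unlisted attacks. Yet for $B\ge2$ polynomial in $k$, and long enough horizons, it costs $\tilde\Omega(k^{3/2}B)$ (Corollary 2). Arbitrarily small adversarial errors in a complete list rule out every bound $\mathrm{poly}(n,k)T^\gamma$ with $\gamma<1$ (Theorem 4).

| The list | Regret | Result |
|---|---|---|
| all types, in advance | $\tilde O(nkT^{2/3})$; $\tilde O(\mathrm{poly}(k)\sqrt T)$ | [4]; [5] |
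| all types seen, every $B$ rounds | $\tilde O(nk^{4/3}T^{2/3})+2kB$; at least $k(B-2)$ | [1] |
| **misses $m$ attacks** | $\tilde O(kT^{2/3})+O(\sqrt k\,m)$ | Theorem 1 |
| **misses $m$ attacks** | $\tilde\Omega(\min\{T,k^c\sqrt T,\sqrt k\,m\})$ | Theorem 2 |
| **the same, guards may idle** | $\tilde\Omega(\min\{(T/n)^{2/3},k^c\sqrt T,\sqrt k\,m\})$ for $T\ge n$ | Theorem 3 |
| **types that attacked $B$ times** | $\tilde\Omega(k^{3/2}B)$ for $2\le B\le k^c$, $T\ge k^{3/2}B$ | Corollary 2 |
| **all types, noisy payoffs** | $\tilde\Omega(T)$ for $k\le T\le k^{2c}$ | Theorem 4 |

*Table 1: Regret when only the attacked target is observed. Here $c$ is any constant, and $\tilde\Omega$ hides a power of $\log k$ that depends on $c$. Bold rows are proved here.*

### 1.2 Related work

Learning against a sequence of types with known payoffs is studied in [4, 5, 13]. The closest work is that of Ahmad et al. [1], whose model we extend. Their lower bounds, and that of Bollini et al. [6] for general Stackelberg games, also hide a small region of good commitments. There the attackers who cause the regret are unknown, and each attack costs at most a constant. Here almost all attacks come from listed types, and the regret far exceeds the number of the others. Worst-case payoffs over intervals, our benchmark for noisy lists, are studied offline in [10].

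Amplification of errors by $\sqrt{\text{dimension}}$ is known for linear bandits. Du et al. [8] and Lattimore et al. [11] prove it by approximating the indicator of one arm with nearly orthogonal features, and that idea is our starting point. Lattimore et al. match it using optimal designs, which we use in Section 3. Liu et al. [12] give a matching algorithm for adversarial linear bandits with a known corruption budget.

Those lower bounds allow an arbitrary error function. In an SSG the error must come from best-responding attackers, and the defender sees the attacked target as well as its payoff. The direct translation spends one target per arm. It then yields at most $\sqrt{nT}$, which the learning term of [1] already absorbs.

Our contribution is a construction that keeps the full $\sqrt k$, up to logarithmic factors, while the number of arms exceeds any given polynomial in $n$ and $k$. It applies Smolyak's sparse-grid formula [14] to the small-bias sets of Alon et al. [2]. The final testing argument follows Auer et al. [3].

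## 2 Preliminaries

**Game primitives.** We use the model of [1, 4]. Each resource is assigned to one of its allowed schedules, which are sets of targets. Randomizing over assignments gives a coverage vector $\mathbf p$ in a polytope $\mathcal P\subseteq[0,1]^n$. An attack on target $i$ pays the defender
$$U_d(i,\mathbf p)=u_d^c(i)p_i+u_d^u(i)(1-p_i).$$
A type $\alpha$ has payoffs $u^c_\alpha,u^u_\alpha$, which define $U_\alpha$ in the same way. It attacks a maximizer $b_\alpha(\mathbf p)$ of $U_\alpha(\cdot,\mathbf p)$, with a fixed order for ties. All payoffs lie in $[-1,1]$. Multiplying a type's payoffs by a positive number does not change its responses.

**Repeated game and regret.** An oblivious adversary fixes $a_1,\dots,a_T$ in a set $K$ of types with $|K|\le k$. In round $t$ the defender plays $\mathbf p_t$ and observes only $b_{a_t}(\mathbf p_t)$. With $u_t(\mathbf p)=U_d(b_{a_t}(\mathbf p),\mathbf p)$,
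$$\mathrm{Regret}(T)=\sup_{\mathbf p\in\mathcal P}\sum_{t=1}^T u_t(\mathbf p)-\mathbb E\sum_{t=1}^T u_t(\mathbf p_t).$$
*Regret against* $\mathbf p$ is the same expression without the supremum. All lower bounds below cover randomized algorithms.

**Two standard tools.** The first is the Kiefer–Wolfowitz theorem [9]. Every finite $\Phi\subset\mathbb R^q$ carries a distribution $\lambda$ such that $\Sigma=\mathbb E_\lambda\phi\phi^\top$ has range $\mathrm{span}\,\Phi$ and
$$\phi^\top\Sigma^+\phi\le q\qquad\text{for all }\phi\in\Phi, \tag{1}$$
where $\Sigma^+$ is the pseudoinverse. The second is the bound for exponential weights [3, 7]. Run with rate $\eta$ on a finite set $\mathcal E$, with gains $x_t\le1/\eta$, it produces distributions $q_t$ such that every $\bar{\mathbf p}\in\mathcal E$ satisfies
$$\sum_t\bigl(x_t(\bar{\mathbf p})-q_t\cdot x_t\bigr)\le\frac{\ln|\mathcal E|}{\eta}+\eta\sum_t q_t\cdot x_t^2. \tag{2}$$

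## 3 Incomplete Lists and Partial Information: Sublinear Regret

**Problem 1 (repeated SSG with incomplete lists).** Along with the attackers, the adversary fixes lists $C_1\subseteq\dots\subseteq C_T\subseteq K$. Before round $t$ the defender receives the types in $C_t$, with their payoffs and tie-breaking orders. Round $t$ is *unlisted* if $a_t\notin C_t$, and $m$ bounds the number of unlisted rounds.

The list is *fixed* if all $C_t$ are equal. The block revelation of [1] is another special case, with $m\le kB$.

**The algorithm.** As in [1], the defender restarts whenever the list grows. It plays arbitrarily while the list is empty. Put $\tau=(\ln(2T)/T)^{1/3}$. On a nonempty list $C$ it proceeds as follows.

1. Let $\phi(\mathbf p)=(U_d(b_\alpha(\mathbf p),\mathbf p))_{\alpha\in C}$. Cut $[-1,1]^C$ into $(2T)^{|C|}$ cubes of side $1/T$. For each cube met by $\phi(\mathcal P)$, put one preimage into $\mathcal E$. Take $\lambda$ and $\Sigma$ from (1) for $\phi(\mathcal E)$.
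2. In each round, with probability $\xi=\min\{1,|C|\tau\}$, play $\mathbf p_t\sim\lambda$ and set
$$\hat u_t(\mathbf p)=\xi^{-1}\phi(\mathbf p)^\top\Sigma^+\phi(\mathbf p_t)\,u_t(\mathbf p_t).$$
Otherwise play $\mathbf p_t\sim q_t$ and set $\hat u_t=0$.
3. Update $q_t$ by exponential weights on $\mathcal E$ with gains $\hat u_t$ and rate $\eta=|C|\tau^2$.

The algorithm uses neither $k$ nor $m$. We make no claim about its running time.

**Theorem 1 (an unlisted attack costs at most $O(\sqrt k)$).** *In Problem 1 this algorithm satisfies*
$$\mathrm{Regret}(T)\le 4kT^{2/3}\ln^{1/3}(2T)+2(\sqrt k+1)\,m+1 .$$

*Proof.* The first term equals $4k\tau T$. We may assume $k\tau<1$, since regret never exceeds $2T$. Fix $\mathbf p^*\in\mathcal P$ and an epoch, that is, a maximal stretch of rounds with the same nonempty list $C$. Let $\bar{\mathbf p}\in\mathcal E$ represent the cube of $\mathbf p^*$.

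*The estimates.* Let $\mathbb E_t$ denote expectation given the past. By (1) and Cauchy–Schwarz, every $\mathbf p\in\mathcal E$ satisfies, in every round,
$$|\hat u_t(\mathbf p)|\le |C|/\xi,\qquad \mathbb E_t\hat u_t(\mathbf p)^2\le|C|/\xi,\qquad|\mathbb E_t\hat u_t(\mathbf p)|\le\sqrt{|C|}.$$
In a listed round, $u_t(\mathbf p)=\phi(\mathbf p)^\top e_{a_t}$, so $\mathbb E_t\hat u_t(\mathbf p)=\phi(\mathbf p)^\top\Sigma^+\Sigma e_{a_t}=u_t(\mathbf p)$.

*Each epoch.* It follows that $u_t(\mathbf p^*)-q_t\cdot u_t$ exceeds $\mathbb E_t[\hat u_t(\bar{\mathbf p})-q_t\cdot\hat u_t]$ by at most $1/T$ in a listed round. In an unlisted round the excess is at most $2+2\sqrt k$.

Since $\eta|C|/\xi=|C|\tau\le1$, we can apply (2). Its first term is at most $\ln(2T)/\tau^2=\tau T$. Its second term has expectation at most $k\tau$ per round. Exploration costs a further $2\xi\le2k\tau$ per round.

*Adding up.* There are at most $k$ epochs. Rounds with an empty list are unlisted and cost at most $2$ each. The total is at most $k\tau T+3k\tau T+1+(2+2\sqrt k)m$. ∎

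**Remark 1 (a $\sqrt T$ rate).** For adversarial linear bandits in dimension $q$, with a known bound $C_\infty$ on the sum of the per-round maximal corruptions, Liu et al. [12] obtain regret $\tilde O(q\sqrt T+\sqrt q\,C_\infty)$. Apply this to the rescaled features $\phi(\mathcal E)$, treating the payoff of an unlisted round as corruption. For a fixed list and known $m$, this gives $\tilde O(k\sqrt T+\sqrt k\,m)$.

The factor $\sqrt k$ entered as the bias of one particular estimator. We now show that no algorithm with a polynomial learning term avoids it.

## 4 Incomplete Lists and Partial Information: A Lower Bound

### 4.1 The lower-bound game $G_{\rm fix}$

Fix integers $s\ge1$ and $r\ge2$, and let $V=\mathbb F_2^r$. There are $s$ *sites*, and site $j$ has a *gate* $(j,v)$ for every $v\in V$. One further target, numbered $0$, cannot be covered. Thus $n=s2^r+1$.

Each site has one resource, and each of its schedules covers all gates of the site but one. Hence
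$$\mathcal P=\Bigl\{\mathbf p\in[0,1]^n:\ p_0=0,\ \ \sum_{v\in V}(1-p_{j,v})=1\text{ for every }j\Bigr\}.$$

**The defender's payoffs.** The defender receives $-1$ if target $0$ is attacked and $0$ if a gate is attacked. As in the lower-bound game of [1], coverage matters only through the attacker's choice.

**The attacker types.** A *pattern* is a tuple $\chi=(\chi_1,\dots,\chi_s)$ of functions $V\to\{-1,+1\}$. Fix a threshold $\theta\in(0,1/2]$; unless stated otherwise, $\theta=1/2$. The type $\alpha_\chi$ gets $0$ at target $0$. At gate $(j,v)$ its payoffs are
$$u^u=-\tfrac12\theta\chi_j(v),\qquad u^c=u^u-\tfrac12,\qquad\text{so that}\qquad U_{\alpha_\chi}((j,v),\mathbf p)=\tfrac12\bigl(-\theta\chi_j(v)-p_{j,v}\bigr). \tag{3}$$
Ties go to target $0$ first, and then follow one fixed order of the gates. We identify $\chi$ with $\alpha_\chi$.

Call a gate *open* if $p_{j,v}<\theta$, and say that $\chi$ *wants* it if $\chi_j(v)=-1$. By (3), the attacker strikes a least covered gate among those that are open and wanted. If there is none, it strikes target $0$. Therefore:

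> The attacked target depends only on $\mathbf p$ and on the signs of $\chi$ at the open gates.

Since $\theta\le1/2$, each site has at most one open gate. Put $W=V^s$. For $\mathbf w\in W$, let $\mathcal P_{\mathbf w}$ be the set of coverage vectors whose open gates are exactly $(1,w_1),\dots,(s,w_s)$. Let $\mathbf p^{\mathbf w}\in\mathcal P_{\mathbf w}$ be the pure strategy that covers all other gates.

### 4.2 A family of types that hides one deployment

For $\mathbf v\in W$ write $\chi(\mathbf v)=\prod_j\chi_j(v_j)$. A *sign change* of a pattern negates some of its components. Fix an integer $L\ge1$ and put
$$I=\binom{L+s}{s},\qquad \Lambda=(s+1)\,I\,(8r)^s .$$
Note that $\Lambda\ge4\cdot16^s\ge2^{s+5}$. For constant $s$, $\Lambda$ is polynomial in $r$ and $L$.

The next lemma writes the indicator of any $\mathbf w$ as a combination of patterns. Nearly all the weight falls on a family of about $4^L$ patterns that does not depend on $\mathbf w$.

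**Lemma 1 (decomposition).** *There is a set $C$ of at most $\Lambda4^L$ patterns, containing the constant patterns and closed under sign changes, with the following property. For every $\mathbf w\in W$ there are a set $H_{\mathbf w}$ of at most $\Lambda$ patterns, closed under sign changes, and nonnegative weights $\rho_{\mathbf w}$ on $C\cup H_{\mathbf w}$ such that*
$$\sum_\chi\rho_{\mathbf w}(\chi)\,\chi(\mathbf v)=\mathbf 1[\mathbf v=\mathbf w]\qquad\text{for all }\mathbf v\in W. \tag{4}$$
*The total weight is at most $\Lambda$, and the weight outside $C$ is at most $2^{-L}\Lambda$.*

*Proof.* *Idea.* At one site, $4^l$ functions approximate every indicator to accuracy about $2^{-l}$. Using the same level $l$ at all sites would need $4^{ls}$ patterns, and would give a price of only about $k^{1/(2s)}$. Instead we let the sites share one budget $L$ of levels.

*Step 1: one site.* View $v\in V$ as a polynomial over $\mathbb F_2$ of degree less than $r$. For $l\ge1$, let $X_l$ be the list of the $4^l$ functions
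$$v\mapsto(-1)^{\mathrm{Tr}(y\,v(x))},\qquad x,y\in\mathbb F_{2^l},$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This is the powering construction of [2]. Let $X_0$ consist of the constant function $1$.

Let $C$ contain all sign changes of the patterns in $X_{l_1}\times\dots\times X_{l_s}$, over all $l_j\ge0$ with $l_1+\dots+l_s\le L$. There are $I$ such tuples, so $|C|\le2^sI4^L\le\Lambda4^L$.

Fix $\mathbf w$, and define
$$\delta_j(v)=\mathbf 1[v=w_j],\qquad g_{j,l}(v)=4^{-l}\sum_{\psi\in X_l}\psi(w_j)\psi(v).$$
For $l\ge1$, averaging over $y$ shows that $g_{j,l}(v)$ is the fraction of $x\in\mathbb F_{2^l}$ with $v(x)=w_j(x)$. A nonzero polynomial of degree less than $r$ has fewer than $r$ roots. Hence
$$g_{j,l}=\delta_j+2^{-l}f_{j,l},\qquad f_{j,l}:V\to\{0,1,\dots,r\}. \tag{5}$$
This also holds for $l=0$, where $g_{j,0}=1$.

Put $\Delta_{j,0}=1$, and $\Delta_{j,l}=g_{j,l}-g_{j,l-1}=2^{-l}(f_{j,l}-2f_{j,l-1})$ for $l\ge1$. Call a function *small* if its values are integers in $[-2r,2r]$. Then $\delta_j$, $2^l\Delta_{j,l}$ and $2^l(\delta_j-g_{j,l})$ are all small.

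*Step 2: combining the sites.* For $0\le j\le s$ define
$$F_j(\mathbf v)=\sum_{l_1+\dots+l_j\le L}\ \prod_{i\le j}\Delta_{i,l_i}(v_i)\prod_{i>j}\delta_i(v_i).$$
Then $F_0=\mathbf 1[\,\cdot=\mathbf w]$, and $F_s$ is Smolyak's approximation to it. We expand the two parts of
$$F_0=F_s+\sum_{j=1}^s(F_{j-1}-F_j).$$

*Step 3: the listed part.* Expanding the differences writes $F_s$ as a sum of at most $2^sI$ terms $\pm\prod_jg_{j,l_j}(v_j)$, each with $\sum_jl_j\le L$. Such a term is the average of $\pm\chi(\mathbf w)\chi(\mathbf v)$ over $\chi\in X_{l_1}\times\dots\times X_{l_s}$. Absorb the sign $\pm\chi(\mathbf w)$ into $\chi_1$. This expresses $F_s$ as a nonnegative combination of patterns in $C$, of total weight at most $2^sI$.

*Step 4: the unlisted part.* Since $\Delta_{j,0}+\dots+\Delta_{j,l}=g_{j,l}$,
$$(F_{j-1}-F_j)(\mathbf v)=\sum_{l_1+\dots+l_{j-1}\le L}\ \prod_{i<j}\Delta_{i,l_i}(v_i)\cdot\bigl(\delta_j-g_{j,\,L-l_1-\dots-l_{j-1}}\bigr)(v_j)\cdot\prod_{i>j}\delta_i(v_i).$$
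Over all $j$ there are at most $sI$ summands. In each of them the levels add up to exactly $L$. By Step 1, each is therefore $2^{-L}$ times a product of $s$ small functions, one per site.

A small function $f$ equals $2r$ times the average of the $4r$ sign functions $\psi_1,\dots,\psi_{4r}$, where $\psi_i(v)=+1$ exactly when $i\le2r+f(v)$. So each summand is $2^{-L}(2r)^s$ times an average of $(4r)^s$ patterns.

Let $H_{\mathbf w}$ consist of all these patterns and their sign changes. Then $|H_{\mathbf w}|\le sI(8r)^s\le\Lambda$. The weight of this part is at most $2^{-L}sI(2r)^s\le2^{-L}\Lambda$. The two parts together weigh at most $2^sI+sI(2r)^s\le\Lambda$. ∎

We now turn the weights into populations of attackers. Let $\mu_0$ be the uniform distribution on the $2^s$ constant patterns. For $0<|\beta|\le1/\Lambda$, define $\mu_{\mathbf w,\beta}$ as follows.

- With probability $|\beta|\rho_{\mathbf w}(\chi)$, pick $\chi$. Multiply its components by signs $\sigma_1,\dots,\sigma_s$ drawn uniformly subject to $\prod_j\sigma_j=\mathrm{sgn}\,\beta$.
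- With the remaining probability, draw from $\mu_0$.

**Lemma 2 (only one deployment sees a signal).** *The distribution $\mu_{\mathbf w,\beta}$ is supported on $C\cup H_{\mathbf w}$ and has mass at most $|\beta|2^{-L}\Lambda$ outside $C$. For all $\mathbf v\in W$ and $z\in\{-1,+1\}^s$,*
$$\Pr_{\chi\sim\mu_{\mathbf w,\beta}}\bigl[\chi_j(v_j)=z_j\text{ for all }j\bigr]=2^{-s}\Bigl(1+\beta\,\mathbf 1[\mathbf v=\mathbf w]\prod_jz_j\Bigr). \tag{6}$$

*Proof.* The first sentence follows from Lemma 1, because both sets are closed under sign changes. For (6) we compute Fourier coefficients. If $S$ is a nonempty proper subset of the sites, the random signs give $\mathbb E\prod_{j\in S}\chi_j(v_j)=0$. For the full set, $\mu_0$ contributes $0$ and (4) gives $\beta\,\mathbf 1[\mathbf v=\mathbf w]$. ∎

### 4.3 Identification is an exhaustive search

By (6), the defender must find $\mathbf w$ by trying candidates one at a time. The next lemma turns this into regret. Its set $\mathcal S$ of informative but costly plays is needed only in Section 4.5.

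**Lemma 3 (search).** *Consider a game and a fixed list containing a type $\alpha_0$ against which all coverage vectors earn the same payoff. Let $4\le|W|<\infty$, let the sets $\mathcal P_{\mathbf w}\subseteq\mathcal P$ be pairwise disjoint, and let $\mathcal S\subseteq\mathcal P$. Let $\pi_0$ and $\pi_{\mathbf w}$ be finitely supported distributions on types. Write $Q_0^{\mathbf p}$ and $Q_{\mathbf w}^{\mathbf p}$ for the resulting laws of the attacked target. Suppose that $\kappa,g,g'>0$ and an integer $m\ge1$ satisfy, for every $\mathbf w\in W$:*

*(a) $Q^{\mathbf p}_{\mathbf w}=Q_0^{\mathbf p}$ for $\mathbf p\notin\mathcal P_{\mathbf w}\cup\mathcal S$, and $\mathrm{KL}(Q_0^{\mathbf p}\|Q^{\mathbf p}_{\mathbf w})\le\kappa$ for all $\mathbf p$.*

*(b) Some $\mathbf p^{\mathbf w}$ maximizes the expected payoff against $\pi_{\mathbf w}$. Every $\mathbf p\notin\mathcal P_{\mathbf w}$ earns at least $g$ less, and every $\mathbf p\in\mathcal S$ at least $g'$ less.*

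*(c) $\pi_{\mathbf w}$ has mass at most $m/(4T)$ on unlisted types, and $\kappa T\le|W|/16$.*

*Then for every algorithm there are $\mathbf w$ and a sequence in $\mathrm{supp}\,\pi_{\mathbf w}\cup\{\alpha_0\}$, with at most $m$ unlisted rounds, on which the regret against $\mathbf p^{\mathbf w}$ is at least*
$$\tfrac14\min\bigl\{gT/2,\ g'\lfloor1/(16\kappa)\rfloor\bigr\}.$$
*If $\mathcal S=\emptyset$, the bound is $gT/8$.*

*Proof sketch.* Draw $\mathbf w$ uniformly and the attackers independently from $\pi_{\mathbf w}$. Unless the defender plays often in $\mathcal S$, its observations are close in distribution to those under $\pi_0$. It then cannot concentrate on $\mathcal P_{\mathbf w}$. The adversary keeps within its budget by switching to $\alpha_0$ after $m$ unlisted rounds. Appendix A.1 gives the full proof. ∎

### 4.4 The lower-bound theorem

**Theorem 2 (an unlisted attack costs $\tilde\Omega(\sqrt k)$).** *Fix an integer $c\ge1$. For every sufficiently large $k$ there are a game $G_{\rm fix}$ with $n\le k^{1/c}$ targets, a list $C$ of at most $k/4$ types, and a number $\Gamma\le(\log k)^{O(c^2)}$ with the following property.*

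*For all integers $T,m\ge1$, every algorithm for Problem 1, even one told $T$, $m$ and the construction, suffers*
$$\mathrm{Regret}(T)\ \ge\ \frac1\Gamma\min\bigl\{T,\ k^c\sqrt T,\ \sqrt k\,m\bigr\} \tag{7}$$
*on some instance with the fixed list $C$, with $|K|\le k$, with at most $\Gamma$ unlisted types, and with at most $m$ unlisted rounds.*

*For every fixed $\delta\in(0,1)$, the same holds with $n=O_{c,\delta}(\log k)$ and $\Gamma\le k^\delta$.*

*Proof.* *The search instance.* Fix $s,r,L$ for now, and take $C$ from Lemma 1. The all-ones pattern always strikes target $0$, so it serves as $\alpha_0$. Set
$$x=\min\bigl\{1,\ \sqrt{|W|/T},\ 2^Lm/T\bigr\},\qquad b=\frac{x}{4\Lambda},\qquad\pi_{\mathbf w}=\mu_{\mathbf w,-b},\qquad\pi_0=\mu_0,\qquad\mathcal S=\emptyset .$$
We check the conditions of Lemma 3.

(a) Each site has at most one open gate. If $\mathbf p\notin\mathcal P_{\mathbf w}$, then by (6) the signs at the open gates are uniform under $\pi_{\mathbf w}$, as they are under $\pi_0$. These signs determine the attacked target, so $Q_{\mathbf w}^{\mathbf p}=Q_0^{\mathbf p}$. If $\mathbf p\in\mathcal P_{\mathbf w}$, the divergence between the two laws of the signs is $-\frac12\ln(1-b^2)\le b^2$. By data processing we may take $\kappa=b^2$.

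(b) The defender loses exactly when all open gates have sign $+1$. On $\mathcal P_{\mathbf w}$ this has probability $2^{-s}(1-b)$. Elsewhere, with $o\le s$ open gates, it has probability $2^{-o}\ge2^{-s}$. So we may take $g=2^{-s}b$.

(c) The unlisted mass is at most $b2^{-L}\Lambda\le m/(4T)$. Also $\kappa T\le x^2T/16\le|W|/16$.

Using $2^{s+5}\le\Lambda$, Lemma 3 gives regret at least
$$\frac{gT}{8}=\frac{xT}{2^{s+5}\Lambda}\ \ge\ \frac1{\Lambda^2}\min\bigl\{T,\ \sqrt{|W|T},\ 2^Lm\bigr\}. \tag{8}$$

*The parameters.* Let $\ell=\log_2k$, and let $\bar\Lambda$ be the value of $\Lambda$ at $L=\lceil\ell\rceil$. We choose $r$ and $s$ with $rs\ge2c\ell$, so that $|W|\ge k^{2c}$.

- For the first claim take $r=\lfloor\ell/(2c)\rfloor$ and $s=5c^2$. For large $k$ we have $rs\ge2c\ell$ and $n=s2^r+1\le k^{1/c}$. Also $\bar\Lambda=O_c(\ell^{2s})$.
- For the second, let $r$ be a constant and $s=\lceil2c\ell/r\rceil$, so that $n=O(\log k)$. Since $\lceil\ell\rceil/s\le r$, we have $\binom{\lceil\ell\rceil+s}{s}\le(e(r+1))^s\le(6r)^s$. Hence
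$$\bar\Lambda\le(96r^2)^s\le96r^2\,k^{2c\log_2(96r^2)/r}.$$
This is at most $k^{\delta/3}$ if $r$ is large in terms of $c$ and $\delta$, and $k$ is large.

In both cases let $L$ be the largest integer with $4^L\le k/(4\bar\Lambda)$. For large $k$ we have $1\le L\le\ell$, so $\Lambda\le\bar\Lambda$. Then $|C|\le k/4$ and $|H_{\mathbf w}|\le\bar\Lambda\le k/4$. Also $2^L\ge\sqrt{k/(16\bar\Lambda)}$. Thus (8) gives (7) with $\Gamma=4\bar\Lambda^{5/2}$. ∎

The proof works for every $\theta\in(0,1/2]$, and it measures regret against $\mathbf p^{\mathbf w}$. Section 5 uses both facts.

**Corollary 1 (the price of an unlisted attack).** *Let $a\ge0$ and $\gamma<1$ be constants. Suppose an algorithm for Problem 1 guarantees, in every game and for all $k,T,m$,*
$$\mathrm{Regret}(T)\le(nk)^aT^\gamma+\psi(k)\,m .$$
*Then $\psi(k)\ge\sqrt k/(\log k)^{O_{a,\gamma}(1)}$ for large $k$. This holds even if the list is fixed and the algorithm knows $k$ and $m$.*

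*Proof.* Choose $c$ with $2c(1-\gamma)\ge2a+1$. Take $T=k^{2c}$ and $m=\lceil T/\sqrt k\rceil\le2T/\sqrt k$. Theorem 2 gives regret at least $T/\Gamma$. The learning term is at most $k^{2a}T^\gamma\le T/k\le T/(2\Gamma)$. Hence $\psi(k)\ge\sqrt k/(4\Gamma)$. ∎

**Remark 2 (the number of targets must grow).** For a fixed list and constant $n$, the approximate extreme points of the best-response regions [4] number $\mathrm{poly}(k)$. Running Exp3 [3] on them gives regret $\mathrm{poly}(k)\sqrt T+O(m)$. So Theorem 2 cannot hold for every $c$ with a bounded number of targets.

### 4.5 Guards that may stay idle

In $G_{\rm fix}$ the defender is unable to open two gates at one site. We now allow it to.

The game $G_{\rm free}$ has the same targets. Each site has $2^r-1$ guards, and each guard covers any one gate of its site or stays idle. An attack on a gate pays the defender $-1$. An attack on target $0$, which now means staying away, pays $0$. The types are those of (3) with $\theta=1-2^{-r-1}$.

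**Theorem 3 (the same price with idle guards).** *Fix an integer $c\ge1$. For every sufficiently large $k$ there are a game $G_{\rm free}$ with $n\le k^{1/c}$ targets and a fixed list with the following property. For all $T\ge n$ and $m\ge1$, every algorithm suffers*
$$\mathrm{Regret}(T)\ \ge\ \frac{1}{(\log k)^{O(c^2)}}\min\bigl\{(T/n)^{2/3},\ k^c\sqrt T,\ \sqrt k\,m\bigr\}$$
*on some instance with $|K|\le k$ and at most $m$ unlisted rounds. Consequently, for $\gamma<2/3$, Corollary 1 holds even for algorithms whose guarantee covers only these games.*

*Proof sketch.* Every site now has at least one open gate. Opening more may reveal information about $\mathbf w$. We add listed types that each want a single gate, so that every extra open gate has a cost. Lemma 3 then applies with these plays as $\mathcal S$. Appendix A.2 gives the full proof. ∎

With Remark 1, this shows that $\sqrt k$ is also the right price at the $\sqrt T$ rate in these games, for a fixed list and known $m$.

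## 5 Threshold Revelation and Noisy Payoffs

### 5.1 Listing a type after $B$ attacks

Under *threshold revelation*, $C_t$ is the set of types that attacked at least $B$ times before round $t$. Each type causes at most $B$ unlisted rounds. So $m\le kB$, exactly as under block revelation, and Theorem 1 gives regret $\tilde O(kT^{2/3})+O(k^{3/2}B)$.

**Corollary 2 (the delay costs $k^{3/2}B$).** *Fix an integer $c\ge1$. Let $k$ be sufficiently large, $2\le B\le k^c$ and $T\ge k^{3/2}B$. Under threshold revelation, in a game $G_{\rm fix}$ with at most $k$ targets, every algorithm suffers*
$$\mathrm{Regret}(T)\ge k^{3/2}B/(\log k)^{O(c^2)}$$
*on some instance with $|K|\le k$.*

*Proof.* Use the construction of Theorem 2 with $c+1$ in place of $c$. First let each type of $C$ attack $B$ times. This prefix has length at most $kB/4\le T/2$ and does not depend on $\mathbf w$. After it, the list is $C$.

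For the remaining rounds, use the hard sequence of Theorem 2 with $m=\lfloor k/4\rfloor(B-1)\ge kB/10$. Split the attacks of each unlisted type into groups of at most $B-1$. Give each group its own type, by multiplying the payoffs by a distinct factor in $(0,1]$. The responses do not change, and none of these types is ever listed. There are at most $m/(B-1)+|H_{\mathbf w}|\le k/2$ of them, so $|K|\le k$.

We have $k^{c+1}\sqrt{T/2}\ge k^{c+1}\sqrt B\ge k^{3/2}B$. Hence the remaining rounds contribute at least $k^{3/2}B/(10\Gamma)$. Payoffs lie in $[-1,0]$, so the prefix lowers the regret by at most $kB/4$, which is of lower order. ∎

For example, take $B=k^8$ and $T=\lceil k^{3/2}B\rceil$. In this game the bound of [1] for block revelation is $O(kB)$, while threshold revelation forces $\tilde\Omega(k^{3/2}B)$. The difference is that a complete report tells the defender which blocks were free of unlisted attackers. It can then rely on those blocks alone.

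### 5.2 Small errors in the payoffs

With inexact payoffs, it may be unfair to compete with a deployment that lies close to an attacker's indifference point. We therefore weaken the benchmark.

**Problem 2 (repeated SSG with a noisy list).** Before play, the defender receives an entry $\hat\alpha$ for every $\alpha\in K$. Each of its payoffs is within $\varepsilon$ of the true one, with errors chosen by the adversary. Let $\underline U(\hat\alpha,\mathbf p)$ be the least payoff of $\mathbf p$ against any type within $\varepsilon$ of $\hat\alpha$, under any tie-breaking order. The *robust regret* is
$$\sup_{\mathbf p\in\mathcal P}\sum_t\underline U(\hat a_t,\mathbf p)-\mathbb E\sum_tu_t(\mathbf p_t).$$

Robust regret never exceeds ordinary regret. With an exact list it is therefore $\tilde O(nkT^{2/3})$, by [4].

**Theorem 4 (noisy payoffs rule out polynomial bounds).** *Fix an integer $c\ge1$. Let $k$ be sufficiently large, $0<\varepsilon\le1/16$ and $k\le T\le k^{2c}$. In a game $G_{\rm fix}$ with at most $k^{1/c}$ targets, every algorithm for Problem 2 has robust regret at least $T/(\log k)^{O(c^2)}$ on some instance with $|K|\le k$. Hence, for each such $\varepsilon$, no bound $\mathrm{poly}(n,k)T^\gamma$ with $\gamma<1$ is possible.*

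*Proof.* Use the construction of Theorem 2 with $\theta=8\varepsilon$ and $m=\lceil T/\sqrt k\rceil$.

*The list.* Report the types in $C$ exactly. Multiply the payoffs of the formerly unlisted types by $1/4$, which preserves their responses. At each gate they now have $u^u=\pm\varepsilon$ and $u^c=u^u-1/8$.

Report all of these types by the same entry: $u^u=0$ and $u^c=-1/8$ at every gate, and $0$ at target $0$. Pad $K$ with types within $\varepsilon$ of this entry that never attack, so that the entry appears $\lfloor k/4\rfloor$ times. The list is then independent of $\mathbf w$. Theorem 2 gives regret at least $T/\Gamma$ against $\mathbf p^{\mathbf w}$.

*The benchmark.* Suppose a type in $C$ wants a gate left open by $\mathbf p^{\mathbf w}$. It values that gate at $\theta/2=4\varepsilon$ and target $0$ at $0$. So every type within $\varepsilon$ of it attacks some gate, and $\underline U$ equals the true payoff $0$. If it wants no such gate, the true payoff is already the minimum $-1$.

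Thus $\underline U$ differs from the true payoff of $\mathbf p^{\mathbf w}$ in at most $m$ rounds, and by at most $1$ in each. For large $k$, the robust regret is at least $T/\Gamma-m\ge T/(2\Gamma)$. The last claim follows by taking $T=k^{2c}$ with $c$ large, as in Corollary 1. ∎

## 6 Conclusions and Future Work

The delay cost $kB$ of Ahmad et al. depends on the reports being complete and exact. When they are incomplete and the learning term is polynomial in $n$ and $k$, each missed attack costs $\tilde\Theta(\sqrt k)$ in the worst case. When their payoffs carry adversarial errors, no polynomial sublinear bound holds in general, even against a robust benchmark.

Three questions remain. First, our lower bound loses a power of $\log k$ that grows with the degree of the learning term, and we do not know whether this loss is necessary. Second, for guards that may idle, Theorem 3 does not cover exponents $\gamma\ge2/3$. Third, our omissions are adversarial or follow a threshold rule. If each attack exposed its type independently with some probability, the defender would see a random sample of the unlisted types, and the price might be lower.

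## References

[1] S. Ahmad, Ishita, A. Singh, S. Nath. No-regret learning in Stackelberg security games with an unknown, bounded set of attacker types. arXiv, October 2026.

[2] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[4] M.-F. Balcan, A. Blum, N. Haghtalab, A. Procaccia. Commitment without regrets: Online learning in Stackelberg security games. *EC*, 2015.

[5] M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, F. Trovò, N. Gatti. Optimal rates and efficient algorithms for online Bayesian persuasion. *ICML*, 2023.

[6] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.

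[7] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[9] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Mathematics*, 1960.

[10] C. Kiekintveld, T. Islam, V. Kreinovich. Security games with interval uncertainty. *AAMAS*, 2013.

[11] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[12] H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.

[13] G. Personnat, T. Lin, S. Hossain, D. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387, 2025.

[14] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

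[15] M. Tambe. *Security and Game Theory*. Cambridge University Press, 2011.

## A Proofs for Section 4

### A.1 Proof of Lemma 3

We bound the expected regret over a random instance. By averaging over its coins, we may take the algorithm $\mathcal A$ to be deterministic.

Let $\mathrm{gap}_{\mathbf w}(\mathbf p)\ge0$ be the expected payoff of $\mathbf p^{\mathbf w}$ minus that of $\mathbf p$, against $\pi_{\mathbf w}$. Put $h=\lfloor1/(16\kappa)\rfloor$ and $R=\min\{gT/2,\ g'h\}$. If $\mathcal S=\emptyset$, put $R=gT/2$ instead.

*Step 1: limiting the informative plays.* Let $\mathcal A'$ follow $\mathcal A$ until it has played $h$ times in $\mathcal S$, and then repeat a fixed vector outside $\mathcal S$. Such a vector exists by (b). If $\mathcal S=\emptyset$, let $\mathcal A'=\mathcal A$. Let $T_{\mathbf w}$ count the plays of $\mathcal A'$ in $\mathcal P_{\mathbf w}$.

*Step 2: the search fails.* Let $\mathbb P_0$ and $\mathbb P_{\mathbf w}$ be the laws of the observations of $\mathcal A'$ when the attackers are drawn independently from $\pi_0$ and $\pi_{\mathbf w}$. By the chain rule and (a),
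$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf w})\le\kappa\,(h+\mathbb E_0T_{\mathbf w}).$$
The sets $\mathcal P_{\mathbf w}$ are disjoint, so $\sum_{\mathbf w}T_{\mathbf w}\le T$. By (c), the divergence averages at most $1/16+1/16=1/8$ over $\mathbf w$. By Pinsker's and Jensen's inequalities, the total variation distance averages at most $1/4$.

At most one $\mathbf w$ can have $T_{\mathbf w}>T/2$. So $\mathbb P_0(T_{\mathbf w}>T/2)$ averages at most $1/|W|\le1/4$. Hence, for some $\mathbf w$,
$$\mathbb P_{\mathbf w}(T_{\mathbf w}\le T/2)\ge1/2 .$$
Fix this $\mathbf w$. On this event, either $\mathcal A$ plays $h$ times in $\mathcal S$, or it agrees with $\mathcal A'$ and plays outside $\mathcal P_{\mathbf w}$ at least $T/2$ times. By (b), in both cases its plays satisfy $\sum_t\mathrm{gap}_{\mathbf w}(\mathbf p_t)\ge R$.

*Step 3: enforcing the budget.* Draw the attackers independently from $\pi_{\mathbf w}$, and replace all those after the $m$-th unlisted one by $\alpha_0$. This sequence is oblivious and has at most $m$ unlisted rounds.

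Replaced rounds contribute no regret. Before the replacement begins, $\mathcal A$ plays as it does on the original draw. Whether round $t$ is replaced depends only on earlier draws. So the expected regret against $\mathbf p^{\mathbf w}$ equals
$$\mathbb E\sum_t\mathbf 1[\text{fewer than }m\text{ unlisted draws before }t]\ \mathrm{gap}_{\mathbf w}(\mathbf p_t).$$
By (c) and Markov's inequality, the original draw has $m$ or more unlisted types with probability at most $1/4$. All gaps are nonnegative, so Step 2 shows that the expectation is at least $(1/2-1/4)R$.

For a randomized algorithm, the same bound holds on average over its coins and a uniform $\mathbf w$, because Step 2 holds on average over $\mathbf w$. Some $\mathbf w$ and some fixed sequence attain the average. ∎

### A.2 Proof of Theorem 3

*Construction.* In $G_{\rm free}$ the coverage vectors are those $\mathbf p\in[0,1]^n$ with $p_0=0$ and $\sum_vp_{j,v}\le2^r-1$ at every site. Every site has a gate with coverage at most $1-2^{-r}<\theta$, and so has an open gate.

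Define $\mathcal P_{\mathbf w}$ and $\mathbf p^{\mathbf w}$ as in Section 4.1. Let $\mathcal S$ be the set of coverage vectors with more than $s$ open gates. Every vector outside $\mathcal S$ lies in exactly one $\mathcal P_{\mathbf v}$.

Let $\nu$ be uniform on $n$ patterns: the all-ones pattern $\alpha_0$, and for each gate the pattern that wants only that gate. The list consists of $C$ and these patterns. Set
$$x=\min\Bigl\{(n^2T)^{-1/3},\ \sqrt{|W|/(nT)},\ 2^Lm/T\Bigr\},\qquad b=\frac x{6\Lambda},$$
$$\pi_{\mathbf w}=\tfrac12\nu+\tfrac12\mu_{\mathbf w,b},\qquad\pi_0=\tfrac12\nu+\tfrac12\mu_0 .$$
Since $T\ge n$, we have $x\le1/n$. We check the conditions of Lemma 3.

*Condition (a).* If $\mathbf p\in\mathcal P_{\mathbf v}$ with $\mathbf v\ne\mathbf w$, then (6) gives $Q^{\mathbf p}_{\mathbf w}=Q^{\mathbf p}_0$.

For any $\mathbf p$, both laws are supported on the open gates and target $0$. Because of $\nu$, each of these has probability at least $1/(2n)$. Moreover $\|\pi_{\mathbf w}-\pi_0\|_1\le b\Lambda$. Bounding KL by the $\chi^2$-divergence gives
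$$\mathrm{KL}(Q_0^{\mathbf p}\|Q_{\mathbf w}^{\mathbf p})\le2n(b\Lambda)^2=nx^2/18=:\kappa .$$

*Condition (b).* With $o$ open gates, the expected loss is
$$\frac{o}{2n}+\frac12\Pr_{\chi\sim\mu_{\mathbf w,b}}[\chi\text{ wants some open gate}].$$
On $\mathcal P_{\mathbf v}$, by (6), this equals
$$\frac s{2n}+\frac12\Bigl(1-2^{-s}\bigl(1+b\,\mathbf 1[\mathbf v=\mathbf w]\bigr)\Bigr).$$
On $\mathcal S$ we have $o\ge s+1$, and the open gates include one from each site. So the loss there exceeds the loss on $\mathcal P_{\mathbf w}$ by at least $g'=1/(2n)$. We may take $g=2^{-s-1}b$, which is at most $g'$.

*Condition (c).* The unlisted mass is at most $\frac12b2^{-L}\Lambda\le m/(4T)$. Also $\kappa T\le|W|/18$.

*The bound.* Since $x\le1/n$, we have $1/(16\kappa)\ge1$. So $\lfloor1/(16\kappa)\rfloor\ge1/(2nx^2)$, and
$$g'\lfloor1/(16\kappa)\rfloor\ge\frac1{4n^2x^2}\ge\frac{xT}4\ge\frac{gT}2 .$$
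Lemma 3 therefore gives regret at least
$$\frac{gT}8=\frac{xT}{96\cdot2^s\Lambda}\ \ge\ \frac1{3\Lambda^2}\min\Bigl\{(T/n)^{2/3},\ \sqrt{|W|T/n},\ 2^Lm\Bigr\}.$$
Choose $r,s,L$ as in the first claim of Theorem 2, with $c+1$ in place of $c$. Then $n\le k^{1/(c+1)}$ and $|W|/n\ge k^{2c}$. The number of types is at most $k/2+n\le k$. This proves the stated bound.

*The consequence.* Given $a\ge0$ and $\gamma<2/3$, choose $c$ with $6c(2/3-\gamma)\ge2a+2$. Take $T=k^{6c}$ and $m=\lceil T^{2/3}k^{-3/2}\rceil$. All three terms of the minimum are at least $T^{2/3}/k$. The learning term is at most $k^{2a}T^\gamma\le T^{2/3}/k^2$. Since $m\le2T^{2/3}k^{-3/2}$, we get $\psi(k)\ge\sqrt k/(\log k)^{O(c^2)}$. ∎
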